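\documentclass[letterpaper]{article}
\usepackage[left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}[1]{\left\Vert #1 \right\Vert_{\mathrm{TV}}}

\begin{document}

\title{Convergence Rates Without Coupling for Stochastically Ordered Markov Processes on the Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exponential convergence bound of Gaudio, Amin, and Jaillet (2018). The setting is a right-continuous strong Markov process on the half-line that is stochastically increasing in its initial state, started from a law that is stochastically comparable to its stationary law. The original proof rests on the theorem of Kamae, Krengel, and O'Brien (1977), which supplies two copies of the process with ordered paths. Ours uses a single copy. The running infimum of a transition probability over the initial state gives a supermartingale, and the bound follows by optional stopping at a time with finitely many values.
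\end{abstract}

\section{Introduction}
The subject of this paper is how quickly a stochastically ordered Markov process settles down after its parameters change. As an example, take an M/M/1 queue in equilibrium, and lower its arrival rate at time zero. The queue then starts out stochastically longer than it will be in the new equilibrium. One expects the excess to be forgotten once the queue has emptied, so that the distance to equilibrium at time $t$ is at most the probability that the queue has not yet emptied.

We use the notation of Gaudio, Amin, and Jaillet \cite{Gaudio2018}. For each value of a parameter $r$ there is a time-homogeneous Markov process with stationary distribution $\pi(r)$. Its state space is a closed set $\Omega \subset [0,\infty)$ containing zero, such as $[0,\infty)$ or $\mathbb{Z}_+$. We write $X_t(r_0,r)$ for the process that starts from $\pi(r_0)$ and runs with parameter $r$, and $\mathcal{L}(X_t(r_0,r))$ for its law at time $t$. Laws are compared in the following distance.

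\begin{definition}
For probability measures $\eta$ and $\nu$ on $\Omega$, set
$$\TV{\eta-\nu} = \sup\left\{|\eta(A)-\nu(A)| : A \subset \Omega \text{ Borel}\right\}.$$
\end{definition}

The main theorem of \cite{Gaudio2018} bounds $\TV{\mathcal{L}(X_t(r_0,r))-\pi(r)}$ by $Ce^{-\alpha t}$, where $C$ is an exponential moment of the hitting time to zero. It applies to right-continuous strong Markov processes that are stochastically increasing in their initial state, when $\pi(r_0)$ and $\pi(r)$ are stochastically ordered. Its proof is brief because the hard step, the construction of a pathwise ordered coupling in continuous time, is quoted from \cite{Kamae1977}. We show that this step can be left out altogether. Beyond the strong Markov property and basic measure theory, our proof needs only the optional stopping inequality for a supermartingale with finitely many time steps. No Feller property is assumed, and the process may leave zero instantaneously, as a reflected diffusion does.

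We first state the theorem and describe the earlier proofs. We then give the new proof, followed by a shortcut for queues and other processes that pause at zero. The Appendix discusses the hypotheses.

\section{Related work}
The result that we reprove is Theorem 3 of \cite{Gaudio2018}. Its terms are defined precisely in Section \ref{sec:main}.

\begin{theorem}[\cite{Gaudio2018}]\label{thm:GAJ}
Let the family $\{X_t(r_0,r)\}$ be stochastically increasing in $r_0$. Suppose that the process with parameter $r$ is strong Markov, has right-continuous paths, and is stochastically increasing in its initial state. Put $r_m=\max\{r_0,r\}$, and let $G(r_m,r,\alpha)$ be the moment generating function of the hitting time to zero of $X_t(r_m,r)$. Then for every $\alpha>0$ with $G(r_m,r,\alpha)<\infty$ and every $t\geq 0$,
\begin{align}
\TV{\mathcal{L}(X_t(r_0,r))-\pi(r)} \leq G(r_m,r,\alpha)\,e^{-\alpha t}. \label{eq:GAJ}
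\end{align}
\end{theorem}

\begin{remark}
The assumptions on the process are implicit in \cite{Gaudio2018}, which works with the stochastically ordered processes of \cite{Lund1996} and relies on these properties for its coupling. The Appendix shows that \eqref{eq:GAJ} can fail if either monotonicity in the initial state or the strong Markov property is dropped. Also, the statement in \cite{Gaudio2018} reads ``increasing in $r$,'' while the definition preceding it concerns $r_0$. The Appendix covers that reading too.
\end{remark}

The proof in \cite{Gaudio2018} follows Lund, Meyn, and Tweedie (1996), who treated a fixed initial state \cite{Lund1996}. It has three steps. First, two copies of the process are constructed so that one lies below the other at all times. This is the theorem of Kamae, Krengel, and O'Brien (1977), which carries Strassen's theorem \cite{Strassen1965} over to spaces of paths \cite{Kamae1977}. Second, the copies meet when the upper one hits zero, and they are taken to agree from then on. This step needs care, since coupled chains that meet cannot always be merged; see Rosenthal (1997) \cite{Rosenthal1997}. Third, the coupling inequality bounds the distance by the tail of the hitting time, and Markov's inequality gives \eqref{eq:GAJ}. The tail bound and the final use of Markov's inequality belong to these earlier works. Our contribution is a different proof of the tail bound.

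The other proofs that we know for general ordered processes also use coupling. Sarantsev (2016, 2020) obtained exponential and subexponential bounds in weighted norms from pathwise ordered copies \cite{Sarantsev2016,Sarantsev2020}. The discrete-time theory is due to Lund and Tweedie (1996) \cite{LundTweedie1996}. In discrete time, ordered copies are easy to build from quantile functions, as in Douc et al (2007) \cite{Douc2007}. In continuous time, B\'erard and Fr\'enais (2023) constructed order-preserving Markovian couplings for Feller processes \cite{Berard2023}. A different approach was taken by Daly (2022), who derived other bounds for monotone single-birth chains by Stein's method \cite{Daly2022}.

Our ingredients are classical. Treating a monotone kernel as an operator that preserves monotone functions goes back to Daley (1968) and to Keilson and Kester (1977) \cite{Daley1968,Keilson1977}. Obtaining a supermartingale from the extremal property of an envelope is familiar from Snell's work on optimal stopping \cite{Snell1952}. Section \ref{sec:queues} uses the standard last-exit decomposition \cite{Meyn1993}. We have not seen the running infimum used for this problem.

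\section{Main result}\label{sec:main}
Fix one Markov process $\{X_t\}$ on $\Omega$, with its usual filtration $\{\mathcal{F}_t\}$. We write $\Prob_x$ or $\Prob_\nu$ when it starts from the state $x$ or the law $\nu$. We set $P_tf(x)=\E_x[f(X_t)]$, and $\nu P_t$ is the law of $X_t$ under $\Prob_\nu$. The words ``increasing'' and ``decreasing'' are meant in the weak sense.

\begin{definition}
Write $\eta\preceq\nu$ if $\int f\,d\eta\geq\int f\,d\nu$ for every bounded decreasing $f$. A family is \emph{stochastically increasing in $r_0$} if $\mathcal{L}(X_t(r_0,r))\preceq\mathcal{L}(X_t(r_0',r))$ whenever $r_0\leq r_0'$ and $t\geq 0$. Being stochastically increasing in $r$ is defined in the same way.
\end{definition}

\begin{definition}
The process $\{X_t\}$ is \emph{stochastically increasing in its initial state} if $P_tf$ is decreasing for every bounded decreasing $f$ and every $t\geq0$.
\end{definition}

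\begin{definition}
Let $\tau=\inf\{s\geq 0: X_s=0\}$. For the process with parameter $r$, let $G(r_0,r,\alpha)=\E_{\pi(r_0)}[e^{\alpha\tau}]$.
\end{definition}

The next theorem says that the mass which has passed through zero from a higher start is also present from a lower start.

\begin{theorem}\label{thm:main}
Let $\{X_t\}$ be a strong Markov process on $\Omega$ with right-continuous paths that is stochastically increasing in its initial state. If $\eta\preceq\nu$, then for every $t\geq 0$ and every Borel set $A$,
\begin{align}
\Prob_\eta(X_t\in A)\geq\Prob_\nu(X_t\in A,\ \tau\leq t). \label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Both sides are finite measures in $A$, so by additivity and the monotone class theorem we may take $A=[a,b)$ with $0\leq a<b\leq\infty$. For $0\leq s\leq t$, let
$$h_s(x)=\Prob_x(a\leq X_{t-s}<b),\qquad m_s(x)=\inf_{y\leq x}h_s(y),\qquad c(s)=\Prob_0(X_{t-s}<a).$$
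Then $m_s\geq 0$ is the largest decreasing function below $h_s$. It follows that
\begin{align}
m_s\geq P_{u-s}m_u \quad (s\leq u\leq t) \qquad\text{and}\qquad m_s(x)\geq\Prob_x(X_{t-s}<b)-c(s). \label{eq:two}
\end{align}
Indeed, both right sides are decreasing functions of the state. They lie below $h_s$ because $P_{u-s}m_u\leq P_{u-s}h_u=h_s$ and $\Prob_x(X_{t-s}<a)\leq c(s)$.

By the first inequality in \eqref{eq:two}, $m_s(X_s)$ is a supermartingale. Take a finite set $D\subset[0,t]$ containing $t$, and let $\sigma$ be the first point of $D$ at or after $\min\{\tau,t\}$. This is a stopping time with finitely many values, and $\{\tau\leq t\}\in\mathcal{F}_\sigma$. Using $\eta\preceq\nu$, then optional stopping, and then the second inequality in \eqref{eq:two} with the Markov property at $\sigma$, we get
\begin{align}
\Prob_\eta(X_t\in A)\geq\int m_0\,d\eta\geq\int m_0\,d\nu
&\geq\E_\nu\left[m_\sigma(X_\sigma);\ \tau\leq t\right] \nonumber\\
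&\geq\Prob_\nu(X_t<b,\ \tau\leq t)-\E_\nu\left[c(\sigma);\ \tau\leq t\right]. \label{eq:chain}
\end{align}

It remains to refine $D$. The function $c$ is increasing, since $c(s)=\E_0[\Prob_{X_{u-s}}(X_{t-u}<a)]\leq c(u)$ for $s\leq u$. We may therefore let $D$ increase to a countable dense subset of $[0,t]$ that contains every discontinuity of $c$. On $\{\tau\leq t\}$ we then have $\sigma\to\tau$, and either $\sigma=\tau$ eventually or $c$ is continuous at $\tau$. By bounded convergence and the strong Markov property at $\tau$, where $X_\tau=0$,
$$\E_\nu\left[c(\sigma);\ \tau\leq t\right]\longrightarrow\E_\nu\left[c(\tau);\ \tau\leq t\right]=\Prob_\nu(X_t<a,\ \tau\leq t).$$
Substituting this limit into \eqref{eq:chain} gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GAJ}]
Run the process with parameter $r$. Let $\nu=\pi(r_m)$, and let $\eta$ be the other of the laws $\pi(r_0)$ and $\pi(r)$. The hypothesis on the family, at time zero, gives $\eta\preceq\nu$. By \eqref{eq:main}, $\nu P_t(A)-\eta P_t(A)\leq\Prob_\nu(\tau>t)$. Applying this to $A$ and its complement, and then using Markov's inequality,
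\begin{align}
\TV{\nu P_t-\eta P_t}\leq\Prob_\nu(\tau>t)\leq\E_\nu\left[e^{\alpha\tau}\right]e^{-\alpha t}. \label{eq:tail}
\end{align}
Since $\pi(r_0)P_t=\mathcal{L}(X_t(r_0,r))$ and $\pi(r)P_t=\pi(r)$, this is \eqref{eq:GAJ}.
\end{proof}

Inequality \eqref{eq:tail} holds for any $\eta\preceq\nu$, so we also recover the bound of \cite{Lund1996} for a fixed initial state.

\begin{corollary}
If the process in Theorem \ref{thm:main} has a stationary distribution $\pi$, then for $x\in\Omega$, $\alpha>0$, and $t\geq0$,
$$\TV{\delta_xP_t-\pi}\leq\left(\E_x\left[e^{\alpha\tau}\right]+\E_\pi\left[e^{\alpha\tau}\right]\right)e^{-\alpha t}.$$
\end{corollary}

\begin{proof}
Apply \eqref{eq:tail} to the pairs $\delta_0\preceq\delta_x$ and $\delta_0\preceq\pi$, and use the triangle inequality.
\end{proof}

\subsection{Queues}\label{sec:queues}
In \cite{Gaudio2018}, Theorem \ref{thm:GAJ} is applied to the queue length and the workload of an M/M/1 queue. Both processes stay at zero until the next arrival. For such processes there is a separate and still shorter argument, which does not need monotonicity in the initial state.

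\begin{theorem}\label{thm:queue}
Let $\{X_t\}$ be a right-continuous Markov process on $\Omega$ that, almost surely on $\{\tau<\infty\}$, stays at zero for a positive time after $\tau$. If $\Prob_\eta(X_s=0)\geq\Prob_\nu(X_s=0)$ for all $s\leq t$, then \eqref{eq:main} holds for every Borel set $A$.
\end{theorem}

\begin{proof}
Let $s_k=kt/2^n$ for $0\leq k\leq 2^n$, and let $B_n$ be the event that $X_{s_k}=0$ for some $k$. Splitting according to the last such $k$ gives, for any initial law $\rho$,
$$\Prob_\rho(X_t\in A,\ B_n)=\sum_{k=0}^{2^n}\Prob_\rho(X_{s_k}=0)\,\Prob_0\left(X_{t-s_k}\in A,\ X_{s_j}\neq 0\text{ for }1\leq j\leq 2^n-k\right).$$
Comparing term by term, $\Prob_\eta(X_t\in A)\geq\Prob_\nu(X_t\in A,\ B_n)$. The events $B_n$ increase to $\{\tau\leq t\}$ up to a null set.
\end{proof}

If a family is stochastically increasing in $r_0$, then the laws $\eta$ and $\nu$ in the proof of Theorem \ref{thm:GAJ} satisfy the inequality assumed in Theorem \ref{thm:queue}. So for processes that pause at zero, \eqref{eq:GAJ} follows from the ordering of the family alone.

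\section{Conclusion}
We have proved the bound of Gaudio, Amin, and Jaillet for right-continuous, stochastically ordered strong Markov processes on the half-line, with the same rate and the same constant. The construction and merging of two ordered copies is replaced by one observation: a semigroup that preserves decreasing functions turns the largest decreasing function below a transition probability into a supermartingale.

\appendix
\section*{Appendix}
This appendix concerns only the wording of the hypotheses, and none of it is used in Section \ref{sec:main}. We first show that Theorem \ref{thm:GAJ} also applies to families that are stochastically increasing in $r$. The argument is that of Tarski's fixed point theorem \cite{Tarski1955}.

\begin{theorem}
Suppose that for each parameter value the process is stochastically increasing in its initial state and has a unique stationary distribution. If the family is stochastically increasing in $r$, then it is stochastically increasing in $r_0$.
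\end{theorem}

\begin{proof}
Each semigroup preserves $\preceq$, so it suffices to show that $\pi(r)\preceq\pi(r')$ for $r\leq r'$. Let $P_t$ be the semigroup with parameter $r$, and let $\mathcal{S}$ be the set of laws $\nu$ with $\nu P_t\preceq\nu$ for all $t$. Comparing $X_t(r',r)$ with $X_t(r',r')$ shows that $\pi(r')\in\mathcal{S}$. The set $\mathcal{S}$ has a greatest lower bound $\nu_*$, whose distribution function is the right-continuous version of the supremum of those in $\mathcal{S}$.

For $\nu\in\mathcal{S}$ we have $\nu_*P_t\preceq\nu P_t\preceq\nu$, so $\nu_*P_t\preceq\nu_*$ for all $t$. Applying $P_u$ to this inequality shows that $\nu_*P_u\in\mathcal{S}$, so $\nu_*\preceq\nu_*P_u$ for all $u$. Hence $\nu_*$ is stationary, and $\pi(r)=\nu_*\preceq\pi(r')$.
\end{proof}

Next we give two examples, each with parameter set $\{0,1\}$ and unique stationary distributions.

\paragraph{Monotonicity in the initial state cannot be dropped.}
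Let $\Omega=[0,\infty)$ and $S=\{0\}\cup\{2^{-n}:n\geq1\}$. With parameter $1$, the process moves through $S$ in cycles. It leaves zero instantaneously and climbs through $\dots,\frac18,\frac14,\frac12$, waiting at $2^{-n}$ for an independent exponential time of mean $2^{-n}$, and then jumps back to zero. The stationary law $\pi(1)$ gives mass $2^{-n}$ to the point $2^{-n}$. From any point of $S$, the time $\tau$ is stochastically at most one cycle length, so
$$G(1,1,1)\leq\prod_{n\geq1}(1-2^{-n})^{-1}<\infty.$$
From a point outside $S$, the process jumps at rate $\frac12$ to a point drawn from $\pi(1)$.

Let $\pi(0)$ be the law of $Z/3$, where $Z\sim\pi(1)$. Then $\pi(0)\preceq\pi(1)$, and $\pi(0)$ gives no mass to $S$. With parameter $0$, let the process jump from every state at rate $\frac12$ to a point drawn from $\pi(0)$.

Both processes are right-continuous and strong Markov. The laws of $X_t(0,1)$ and $X_t(1,0)$ are mixtures of $\pi(0)$ and $\pi(1)$, so the family is stochastically increasing in both $r_0$ and $r$. However, $\TV{\mathcal{L}(X_t(0,1))-\pi(1)}=e^{-t/2}$, which violates \eqref{eq:GAJ} with $\alpha=1$ for large $t$.

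\paragraph{The strong Markov property cannot be dropped.}
We adapt a classical example of a Markov process that is not strong Markov. Let $\Omega=[0,1]$. With parameter $1$, run a standard Brownian motion reflected at both ends, except that a process started at zero first waits there for an exponential time of rate $\frac12$. This process is Markov, since reflected Brownian motion is almost surely nonzero at any fixed positive time. It is stochastically increasing in its initial state, since the delay only lowers the law of the process started at zero. With parameter $0$, let the process drift down at unit speed and stop at zero.

Here $\pi(0)=\delta_0$ and $\pi(1)$ is uniform, so the family is stochastically increasing in $r_0$. The time $\tau$ is stochastically at most the exit time of Brownian motion from $(-1,1)$, which gives $G(1,1,1)\leq1/\cos\sqrt2<\infty$. But $\TV{\mathcal{L}(X_t(0,1))-\pi(1)}\geq e^{-t/2}$, so \eqref{eq:GAJ} fails again.

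\end{document}
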